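# A Smallest-Angle Barrier for Bivariate Spline Regression on Partially Observed Matérn Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression on a Gaussian Matérn surface observed only over a polygon, when the response is a smooth linear functional of the whole surface plus normal noise. Under a generic condition on the functional, the least squares spline estimator of Guillas and Lai, computed from $n$ surfaces, has excess prediction risk at least $c\sqrt{\theta/n}$ on every nonrandom triangulation with smallest angle $\theta$. This holds whatever the smoothness of the surface and however the mesh is graded. The bound is attained for $n^{-\kappa}\le\theta\le\theta_0$, where $\kappa>0$ tends to 1 as the degree grows. For fixed $\theta$ and large enough degree, their roughness penalty does not improve the order $n^{-1/2}$. With $N$ monitoring stations, the smallest possible excess risk has order $1/N$. The generic condition holds at almost every forecast site in an advection-diffusion model.

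## 1 Introduction

Maps of pollution, temperature and rainfall are recorded routinely, and functional data analysis treats each map as one observation of a random surface. The region covered by a map is usually set by administration rather than by physics. Monitoring stops at a national frontier, while the monitored quantity moves across it.

Guillas and Lai [10] regress a real variable on a surface over a polygon $\mathcal D$ through the model $Y=\int_{\mathcal D}gX+\varepsilon$. They estimate $g$ by least squares in the space $S^r_d(\triangle)$ of $C^r$ splines of degree $d\ge3r+2$ over a triangulation $\triangle$. For $g\in C^\nu(\mathcal D)$ and $r\le\nu\le d+1$, their Theorem 3.2 bounds the squared bias by $C|\triangle|^{2\nu}$. For Gaussian data this yields the excess risk $O(n^{-\nu/(\nu+1)})$, and the smallest angle of $\triangle$ enters only the constant.

Their application, continued in [9], forecasts ozone in Atlanta from the previous day's map of the United States. Ozone also arrives from abroad, so we ask how far their rates extend to the model

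$$Y=\langle g,X\rangle+\varepsilon=\int_{\mathbf R^2}g(x)X(x)\,dx+\varepsilon,\qquad\text{with only }X|_{\mathcal D}\text{ observed}.\tag{1}$$

Here $X$ is a centered Gaussian Matérn field with spectral density $(1+|\xi|^2)^{-s}$, for any real $s>1$. The function $g$ and all its derivatives are square integrable, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. We observe $n$ independent pairs. The excess risk $\mathcal R$ of a forecast is its mean squared distance from $E[Y\mid X|_{\mathcal D}]$ at a new surface.

Optimal prediction rates are known when the regression functional has a smooth kernel on the observed region [2, 3], also under discrete sampling [22]. Best predictors from part of a process need not have such a kernel. This is shown for curves in [14], and for Markov fields they involve normal derivatives on the boundary [18]. Boundaries also limit the order of approximation by radial kernels [12, 13], and extra centers near the boundary can help [11]. For boundary integral equations and the fractional Laplacian, edge singularities have been treated with graded meshes, both shape-regular [1] and anisotropic [17]. These are the closest precedents for our constructions. To our knowledge, the risk bounds below, which cover all triangulations and have the exact dependence on the angle, are new.

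Our lower bounds assume that $g$ satisfies a condition (A), whose exceptions lie in a closed hyperplane. The main result is that the unpenalized estimator $\widehat S$ satisfies

$$\inf\{\mathcal R(\widehat S):\ \text{all angles of }\triangle\text{ are at least }\theta\}\asymp\sqrt{\theta/n},\qquad n^{-\kappa}\le\theta\le\theta_0,$$

where $\kappa=\kappa(d,s)\in(0,1)$ tends to 1 as $d\to\infty$. Under the usual angle condition, therefore, no degree, smoothness or grading gives a rate better than $n^{-1/2}$. The barrier belongs to the method, since thin triangles and high degrees give rates arbitrarily close to $n^{-1}$. There is no conflict with [10], because (A) fails when $g$ is supported in $\mathcal D$.

Section 2 describes the best predictor near the frontier, and Section 3 proves the main result. Section 4 shows that the penalty of [10] leaves the barrier in place when $\theta$ is fixed and $d\ge3r+2+\lceil s\rceil$. Section 5 treats observations at stations, and Section 6 verifies (A) at almost every site in a forecasting model. Triangulations, penalties and stations may depend on $n$ and on the model, but not on the sample.

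## 2 Preliminary on Bivariate Splines and Matérn Surfaces

Let $\mathcal D$ be a compact connected polygon with Lipschitz boundary. Write $\ell(x)$ for the distance to $\partial\mathcal D$ and $\varrho(x)$ for the distance to the nearest corner. For a triangulation $\triangle$, let $\theta_\triangle$ be the smallest angle, and let $h_\triangle$ equal the diameter $|T|$ on each triangle $T$. We assume $r\ge0$ and $d\ge3r+2$, put $m=\dim S_d^r(\triangle)$, and extend splines by zero outside $\mathcal D$. Unless stated otherwise, positive constants $c,C$ depend only on $\mathcal D,s,g,\sigma,d,r$.

**Theorem 2.1** ([4]) *The space $S^r_d(\triangle)$ has a basis $\phi_1,\dots,\phi_m$ whose dual functionals are Bernstein–Bézier coefficients on triangles $T_1,\dots,T_m$. The $\phi_i$ are uniformly bounded, and each is supported within a bounded number of layers of triangles around $T_i$. The bounds depend only on $d$ and a lower bound for $\theta_\triangle$.*

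Represent the dual functionals by functions $\phi_i^*\in C_c^\infty(\operatorname{int}T_i)$, transplanted affinely from a reference triangle. Then $Qv=\sum\langle v,\phi_i^*\rangle\phi_i$ is a local projector onto $S_d^r(\triangle)$. For $0\le j\le d+1$, the Bramble–Hilbert lemma gives

$$\|h_\triangle^{-j}(v-Qv)\|_{L_2(\mathcal D)}\le C\|D^jv\|_{L_2(\mathcal D)},\qquad\|Qv\|_{H^r(\mathcal D)}\le C\|v\|_{H^r(\mathcal D)},\tag{2}$$

where $C$ also depends on the lower bound for $\theta_\triangle$.

Fix a triangulation $\triangle_0$ whose boundary edges are the sides of $\mathcal D$. For each side, choose affine coordinates in which the adjacent triangle is $\{y_1,y_2\ge0,\ y_1+y_2\le1\}$ and the side lies on $y_1=0$. Put

$$\omega=y_2(1-y_2),\qquad\Omega=\{|y_1|<c_1\omega\}.$$

For small $c_1$, the sets $\Omega$ of different sides are disjoint. On $\Omega\cap\mathcal D$ we have $\varrho\asymp\omega$, and $\ell$ is a constant multiple of $y_1$. There is also $q\in C_c^\infty(\mathbf R^2)$ that vanishes on all other sides and satisfies $q\asymp\omega$ on $\Omega$. To obtain it, multiply a cutoff by two affine functions vanishing on the two neighboring sides.

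Let $\|\cdot\|_\tau$ be the norm of $H^\tau=H^\tau(\mathbf R^2)$, and let $L=(1-\Delta)^s$. We normalize $X$ so that $E\langle\beta,X\rangle^2=\|\beta\|_{-s}^2$. This isometry defines $\langle\beta,X\rangle$ for every $\beta\in H^{-s}$.

Let $\mathcal H$ consist of the elements of $H^{-s}$ supported in $\mathcal D$. It is the closure of $C_c^\infty(\operatorname{int}\mathcal D)$ [15, Theorem 3.29], and hence the closed span of the point masses in $\mathcal D$. Therefore

$$E[Y\mid X|_{\mathcal D}]=\langle\alpha,X\rangle,$$

where $\alpha$ is the $H^{-s}$-orthogonal projection of $g$ onto $\mathcal H$. Equivalently,

$$g=\alpha+Lw,\qquad\alpha\in\mathcal H,\quad w\in H^s,\quad w=0\text{ on }\mathcal D.\tag{3}$$

We use three facts about pseudodifferential operators [21]. An amplitude of order $j$ defines a map $H^\tau\to H^{\tau-j}$, with norm controlled by finitely many symbol seminorms. The commutator $[L,\chi]$ has order $2s-1$ for $\chi\in C_c^\infty$. Off the origin, the $k$th derivatives of the convolution kernel of $L$ are $O(|x|^{-2-2s-k})$.

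For a diffeomorphism $\Psi$, define $\langle\Psi_*\nu,u\rangle=\langle\nu,u\circ\Psi\rangle$.

**Lemma 2.1** *Let $V$ be a smooth compactly supported vector field and $\Psi_\tau=\mathrm{id}+\tau V$. Near $\tau=0$, the form $\mathcal B_\tau(\nu,\nu')=(\Psi_{\tau*}\nu,\Psi_{\tau*}\nu')_{-s}$ is a $C^\infty$ function of $\tau$ in the norm of bounded forms on $H^{-s}$.*

**Proof.** Write $\Psi_\tau(x)-\Psi_\tau(x')=M(x-x')$ with $M=\mathrm{id}+\tau\int_0^1DV(x'+u(x-x'))\,du$. A linear change of the frequency variable shows that $\mathcal B_\tau$ has amplitude $|\det M|^{-1}(1+|M^{-T}\xi|^2)^{-s}$. This amplitude and each of its $\tau$-derivatives have order $-2s$, uniformly for small $\tau$. ■

Choose a smooth compactly supported field $W$ whose component along the inner normal of each side is at least 2 near that side. For small $t$ and all $x\in\mathcal D$, the disc of radius $t$ about $x+tW(x)$ lies in $\mathcal D$. Put $\alpha_t=(\mathrm{id}+tW)_*\alpha$. The next proof follows the variational method of [19].

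**Lemma 2.2** *For any $g\in H^{1-s}$, small $t$ and $|e|\le t$,*

$$\|\alpha_t(\cdot-e)-\alpha\|_{-s}^2+\int_{|\xi|\ge1/t}(1+|\xi|^2)^{-s}|\hat\alpha|^2\,d\xi\le Ct\|g\|^2_{1-s}.\tag{4}$$

*Moreover $\|w\|_{s+1/4}\le C\|g\|_{1-s}$. The constants do not depend on $g$.*

**Proof.** Since $\nu=\alpha_t(\cdot-e)$ belongs to $\mathcal H$,

$$\|\nu-\alpha\|_{-s}^2=\|\alpha_t\|_{-s}^2-\|\alpha\|_{-s}^2-2(\nu-\alpha,g)_{-s}.$$

The difference of squares is at most $Ct\|\alpha\|_{-s}^2$ by Lemma 2.1. With $u=L^{-1}g$, the last inner product equals $\langle\alpha,u(\cdot+tW+e)-u\rangle$, whose modulus is at most $Ct\|\alpha\|_{-s}\|u\|_{s+1}$. This bounds the first term in (4).

The triangle inequality now gives $\|\alpha(\cdot-e)-\alpha\|_{-s}^2\le Ct\|g\|_{1-s}^2$. Averaging over $|e|\le t$ bounds the second term. Summation over dyadic frequencies bounds $\|\alpha\|_{1/4-s}$, and (3) then bounds $w$. ■

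Fix $\gamma$ with $1/2<\gamma<\min\{2/3,\,1-1/(2s)\}$, and a smooth probability density $\zeta$ supported in the open unit disc. Put $\zeta_t=t^{-2}\zeta(\cdot/t)$ and

$$\beta_t=\zeta_t*\alpha_t\in C_c^\infty(\operatorname{int}\mathcal D),\qquad h_t=t^{1-\gamma}(t+\ell)^\gamma .$$

**Lemma 2.3** *For $g$ as in (1), small $t$ and each integer $k\ge0$:*

(a) $\|\alpha-\beta_t\|_{-s}\le C\sqrt t$ *and* $\|\beta_t\|_k\le C_kt^{1/2-s-k}$;

(b) $|D^k\beta_t|\le C_k\ell^{-2s-k}$ *where* $\ell\ge C_0t$;

(c) $\|h_t^s\beta_t\|_0\le C\sqrt t$;

(d) $\|q^k\partial_{y_2}^k\beta_t\|_{-s}\le C_k$ *for every side.*

**Proof.** (a) Average the first estimate in (4) over $e$. For the second bound, write $\beta_t=\zeta_t*\alpha+\zeta_t*(\alpha_t-\alpha)$ and use (4) on dyadic frequency bands.

(b) The function $w$ is bounded and vanishes on $\mathcal D$. The kernel estimates and (3) give $|D^k\alpha|\le C_k\ell^{-2s-k}$ inside $\mathcal D$. The passage to $\beta_t$ moves points by $O(t)$, so it preserves this bound where $\ell\ge C_0t$.

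(c) Choose a smooth $\tilde\zeta$, supported in the disc of radius $1/2$, with Fourier transform $1+O(|\xi|^{s+1})$. For $0<\lambda\le\operatorname{diam}\mathcal D$, put $w_1=\tilde\zeta_\lambda*w$ and $w_2=w-w_1$. By (3) and (4),

$$\|Lw_1\|_0\le C\lambda^{1/2-s},\qquad\|w_2\|_0\le C\lambda^{1/2+s}.$$

The function $w_2$ vanishes on $\mathcal D\cap\{\ell\ge\lambda/2\}$. By Young's inequality, the $L_2$ norm of $Lw_2$ on $\mathcal D\cap\{\ell\ge\lambda\}$ is at most $C\lambda^{-2s}\|w_2\|_0$. Thus $\alpha$ has norm at most $C\lambda^{1/2-s}$ on that set, and so does $\beta_t$ if $\lambda\ge C_0t$. Using (a) where $\ell<C_0t$, we get

$$\|h_t^s\beta_t\|_0^2\le C\sum_{j\ge0}(2^{j\gamma}t)^{2s}(2^jt)^{1-2s}\le Ct.$$

(d) For $V=q\,\partial_{y_2}$, the maps $\Psi_\tau$ preserve $\mathcal D$. Define $\alpha^\tau\in\mathcal H$ by $\Psi_{\tau*}\alpha^\tau=\alpha$. It solves

$$\mathcal B_\tau(\alpha^\tau,\nu)=\langle\nu,(L^{-1}g)\circ\Psi_\tau\rangle,\qquad\nu\in\mathcal H.$$

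Since $\mathcal B_0$ is the inner product, Lemma 2.1 shows that $\tau\mapsto\alpha^\tau$ is smooth in $H^{-s}$. We have $\beta_t\circ\Psi_\tau=K_\tau\alpha^\tau$, where the transpose of $K_\tau$ is

$$K_\tau^Tu(x)=\int\zeta\Big(v+\tau\frac{V(x+tv)-V(x)}t-W(\Psi_\tau x)\Big)u(x+tv)\,dv.$$

The first factor vanishes for $|v|>C$, and its derivatives in $(\tau,x)$ are bounded uniformly in $t$. Hence each $\partial_\tau^jK_\tau$ is bounded on $H^{-s}$, uniformly in $t$. Finally, $\partial_\tau^k(\beta_t\circ\Psi_\tau)$ equals $q^k\partial_{y_2}^k\beta_t$ at $\tau=0$. ■

We next identify the singularity of $\alpha$ on a side. Use orthonormal coordinates in which $\mathcal D$ is locally $\{x_1\ge0\}$. For $\psi\in C_c^\infty(\mathbf R^2)$ put $\psi_{p,t}=\psi((\cdot-p)/t)$.

**Lemma 2.4** *There is a smooth $\psi$, supported in the open unit disc and orthogonal on $\{x_1>0\}$ to all polynomials of degree at most $d$, with the following property. For every $g\in H^{5/4-s}$, the limit*

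$$a(p)=\lim_{t\to0}t^{s-2}\langle\alpha,\psi_{p,t}\rangle$$

*exists locally uniformly on each open side and is continuous there. For each $p$, the map $g\mapsto a(p)$ is a nonzero bounded linear functional on $H^{5/4-s}$.*

**Proof.** We use the Wiener–Hopf factorization $L=A_+A_-$, where $A_\pm$ has symbol $(\sqrt{1+\xi_2^2}\pm i\xi_1)^s$. Both factors are isometries $H^\tau\to H^{\tau-s}$. The operator $A_+$ and its inverse preserve support in $\{x_1\ge0\}$, while $A_-$ and its inverse preserve support in $\{x_1\le0\}$ [8, §4].

Let $\chi$ be a cutoff with small support, equal to 1 near $p$. By (3),

$$A_+^{-1}(\chi\alpha)+A_-(\chi w)=A_+^{-1}(\chi g+[L,\chi]w)=:\Phi.$$

Lemma 2.2 gives $\|\Phi\|_{5/4}\le C\|g\|_{5/4-s}$, so $\Phi$ is bounded and uniformly continuous. The two terms on the left are $L_2$ functions supported in opposite half-planes. Hence $\chi\alpha=A_+(1_{x_1>0}\Phi)$, and for small $t$,

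$$t^{s-2}\langle\alpha,\psi_{p,t}\rangle=\int_{x_1>0}\Phi(p+tx)U_t(x)\,dx,\qquad\widehat{U_t}=\Big(\sqrt{t^2+\xi_2^2}-i\xi_1\Big)^s\hat\psi.\tag{5}$$

The function $\widehat{U_t}$ and its derivatives $\partial_1,\partial_2,\partial_1\partial_2$ converge almost everywhere as $t\to0$. They are dominated by $1+|\xi|^{s-2}$ times a rapidly decreasing function. This bound is square integrable because $s>1$. So $(1+|x_1|)(1+|x_2|)U_t$ converges in $L_2$, and $U_t\to U_0$ in $L_1$. Thus (5) tends locally uniformly to $\Phi(p)\Lambda(\psi)$, where $\Lambda(\psi)=\int_{x_1>0}U_0$.

If $\Lambda$ vanished on all translates of $\psi$, then $\int U_0\,dx_2$ would vanish identically. This is false when $\int\psi\ne0$, so $\Lambda\neq0$. Also $\Lambda(\psi(\cdot/t))=t^{2-s}\Lambda(\psi)$, so on the unit disc $\Lambda$ is not integration against a bounded function. In particular, it is not a combination of the finitely many polynomial moments in the statement. We can therefore choose $\psi$ annihilating those moments with $\Lambda(\psi)=1$. Then $a(p)=\Phi(p)$.

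To see that the functional is nonzero, take $\Phi^0\in C_c^\infty$ with $\Phi^0(p)=1$. Put $\alpha^0=A_+(1_{x_1>0}\Phi^0)$ and $w^0=A_-^{-1}(1_{x_1<0}\Phi^0)\in H^{s+1/4}$. Then

$$g:=\chi\alpha^0+L(\chi w^0)=\chi A_+\Phi^0+[L,\chi]w^0\in H^{5/4-s}.$$

By (3) its projection is $\chi\alpha^0$. So (5) holds with $\Phi^0$ in place of $\Phi$, and $a(p)=1$. ■

Our condition on $g$ is

**(A)** $a(p)\ne0$ at some point $p$ of an open side.

Under (A), after changing the sign of $\psi$ if necessary, there is a short closed segment $I$ in that side such that $\langle\alpha,\psi_{p,t}\rangle\ge ct^{2-s}$ for $p\in I$ and $t\le|I|$. We take $I$ so short that each such disc $B(p,t)$ meets $\mathcal D$ in a half-disc. For disjoint open discs $B(p_i,t_i)$ of this kind,

$$\Big\|\sum a_i\psi_{p_i,t_i}\Big\|_s^2\le C\sum a_i^2t_i^{2-2s}.\tag{6}$$

This is immediate at integer orders and follows at order $s$ by interpolation. Consequently,

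$$u=\sum t_i^s\psi_{p_i,t_i}\quad\text{satisfies}\quad\langle\alpha,u\rangle\ge c\sum t_i^2,\qquad\|u\|_s^2\le C\sum t_i^2.\tag{7}$$

## 3 Approximation of Linear Functionals across a Frontier

Let $S_\alpha$ minimize $E(Y-\langle S,X\rangle)^2$ over $S\in S_d^r(\triangle)$. Its squared bias is

$$b(\triangle)=\|\alpha-S_\alpha\|_{-s}^2=\sup\{\langle\alpha,u\rangle^2:\ \|u\|_s\le1,\ u\perp S_d^r(\triangle)\},\tag{8}$$

where orthogonality is in $L_2(\mathcal D)$.

Assume (A) and $\theta_\triangle\ge\theta$. Let $I_1,\dots,I_k$ be nonoverlapping subsegments of $I$, each contained in an edge of $\triangle$. The triangle adjacent to $I_j$ contains the isosceles triangle with base $I_j$ and base angles $\theta$. It therefore contains at least $1/\sin\theta$ disjoint half-discs of radius $|I_j|\sin\theta/4$, centered on the middle half of $I_j$. The function $u$ of (7) built on all these discs is orthogonal to every spline. Hence

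$$b(\triangle)\ge c\,\theta\sum_j|I_j|^2.\tag{9}$$

Now take the $I_j$ to be the pieces into which the vertices cut $I$. Then $\sum|I_j|^2\ge|I|^2/k$. On each of the $k$ adjacent triangles, let $b_1,b_2$ be the barycentric coordinates that vanish on the two other edges. The function $(b_1b_2)^{r+1}$, extended by zero, belongs to $S^r_d(\triangle)$. So $m\ge k$, which proves the first lower bound.

**Theorem 3.1** *Under (A), every triangulation satisfies $b(\triangle)\ge c\,\theta_\triangle/m$.*

For quasi-uniform meshes, (9) gives $b(\triangle)\ge c|\triangle|$, compared with the upper bound $C|\triangle|^{2\nu}$ in the model of [10].

To show that Theorem 3.1 is sharp, we need a weighted form of the estimate in [16] for functions with scattered zeros.

**Lemma 3.1** *Given $A\ge1$, there are $M,C$ such that the following holds for small $t$. Let $U\subset\mathcal D$ be measurable and $u\in H^s$. Suppose that $u$ has a zero within $Ah_t(x')$ of $x'$ whenever $x\in U$, $x'\in\mathcal D$ and $|x'-x|\le Mh_t(x)$. Then*

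$$\int_Uh_t^{-2s}u^2\le C\|u\|_s^2.$$

*The same holds on the real line, with $\mathcal D=[0,\infty)$ and $U$ bounded.*

**Proof.** Let $B=B(x,Mh_t(x))$. On $B\cap\mathcal D$ we have $c_Mh_t(x)\le h_t\le(M+1)^\gamma h_t(x)$. This set contains a disc of radius $cMh_t(x)$, in which the gaps between zeros have relative size $O(AM^{\gamma-1})$. For large $M$, Markov's inequality shows that a polynomial of degree less than $s$ is bounded on $B$ by a constant times its maximum modulus over the zeros in $B$. The Bramble–Hilbert lemma and Sobolev embedding then give $\|u\|_{L_2(B)}\le Ch_t(x)^s|u|_{H^s(B)}$. Square this and sum over a Besicovitch subcover of $U$. ■

We first build isotropic meshes. Let $h$ be a small positive 1-Lipschitz function on $\mathcal D$. Starting from $\triangle_0$, split a triangle into four at its edge midpoints as long as $|T|>\min_Th$. Call the final triangles *leaves*. They satisfy $h/4\le|T|\le h$ on $T$.

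Split each leaf into $4^j$ congruent *cells*, where $j$ is fixed and $2^j\ge2r+4$. There are at most $C\int h^{-2}$ cells, and touching cells have comparable sizes. Join the centroid of each cell to all cell vertices on its boundary. These vertices are separated by a fixed fraction of the cell size. We therefore get a conforming triangulation, with boundedly many triangles per cell and with angles bounded below.

Each leaf supports a nonnegative spline, namely a tensor-product B-spline of bidegree $(r+1,r+1)$ on its grid of cells. Thus

$$\text{a continuous }u\perp S^r_d(\triangle)\text{ has a zero in every leaf}.\tag{10}$$

To exploit small angles, we shall merge cells along the frontier. Put $d'=\lfloor d/2\rfloor\ge r+1$.

**Theorem 3.2** *Let $\vartheta\le1$ be a power of 2, and suppose that $\eta=(t/\vartheta)^{1-\gamma}$ is sufficiently small. There is a triangulation, independent of $g$, with $\theta_\triangle\ge c\vartheta$ and*

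$$m\le C\big(\vartheta/t+\eta^{-2}\log^2(1/t)\big),\qquad b(\triangle)^{1/2}\le C\big(\sqrt t+\vartheta^{-2s-2}\eta^{d'+1}\big).$$

**Proof.** *The mesh.* Form the cells for $h=\max\{h_t,\eta(t+\ell)\}$. Then $h\le\eta(\vartheta+\ell)$ everywhere, and $h\asymp h_t$ where $\ell\le C\vartheta$. For each side put

$$\Omega_j=\{8^j(\vartheta+|y_1|)\le c_1\omega\},\qquad j=1,\dots,4.$$

Inside $\Omega$, the splitting rule depends only on the range of $y_1$ on a triangle. So the $y_1$-axis is partitioned into dyadic intervals $J_1$, with $|J_1|\asymp h$, such that the cells in and near $\Omega_1$ are halves of dyadic squares over these intervals.

Partition $0<y_2<1$ into dyadic intervals $J_2$ with $|J_2|\asymp\eta\omega$. Choose the constant so that $|J_2|\ge|J_1|$ whenever the block $J_1\times J_2$ meets $\Omega_1$. Such a block is a union of cells. Whenever

$$(J_1\cup[0,\vartheta])\times J_2\subset\Omega_4,$$

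replace the cells of the block by equal rectangles of $y_1$-width $|J_1|$ and $y_2$-length $\min\{|J_2|,|J_1|/\vartheta\}$. Then triangulate every cell, old or new, from its centroid as before.

*The angles.* Touching rectangles have comparable widths and comparable lengths. No extra vertex lies on a rectangle edge $y_2=\text{const}$. An edge $y_1=\text{const}$ borders old cells only at the last merged block over $J_2$. There $y_1\ge c\omega$, so $|J_1|\asymp|J_2|$. Hence, after each cell is mapped affinely to a standard square or triangle, its boundary vertices are separated by a fixed distance. These maps have condition number at most $C/\vartheta$. It follows that $\theta_\triangle\ge c\vartheta$, with boundedly many triangles per cell.

*The dimension.* Old cells survive only where $\varrho\le C(\vartheta+\ell)$. Since $\gamma>1/2$, their number is at most

$$C\int_{\varrho\le C\vartheta}h_t^{-2}+C\int_{\varrho\ge\vartheta}(\eta\varrho)^{-2}\le C\vartheta/t+C\eta^{-2}\log(1/t).$$

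The merged blocks involve $O(\eta^{-1}\log(1/t))$ intervals of each kind. Also $\sum|J_1|^{-1}\le C\int h^{-2}dy_1\le C/t$. The number of rectangles is at most $\sum(1+\vartheta|J_2|/|J_1|)$, which gives the bound on $m$.

*The bias along a side.* Let $u\perp S_d^r(\triangle)$ with $\|u\|_s\le1$. By (8) and Lemma 2.3(a), it suffices to bound $\langle\beta_t,u\rangle$. Choose $\chi$ supported in $\Omega_2$ and equal to 1 on $\Omega_3$, with $|D^k\chi|\le C_k\omega^{-k}$. Put $f=\chi\beta_t$.

Let $Q_1,Q_2$ be local univariate quasi-interpolants of degree $d'$, with simple knots at the endpoints of the intervals $J_1$ and $J_2$ respectively. They are bounded on $L_2$ and $L_\infty$ and have local approximation order $d'+1$ [5, Chapter 5]. Products of the corresponding B-splines belong to $S^r_d(\triangle)$ when supported in $\Omega_1$.

The operator $(1-\partial_{y_1}^2)^{-s/2}$ commutes with $Q_2$. Since $1+|\xi|^2\le(1+\xi_1^2)(1+\xi_2^2)$,

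$$\begin{aligned}\|f-Q_2f\|_{-s}&\le C\eta^{d'+1}\big\|(1-\partial_{y_1}^2)^{-s/2}\,\omega^{d'+1}\partial_{y_2}^{d'+1}f\big\|_0\\&\le C\eta^{d'+1}\sum_{j\le\lceil s\rceil}\big\|\partial_{y_2}^j(\omega^{d'+1}\partial_{y_2}^{d'+1}f)\big\|_{-s}.\end{aligned}$$

Leibniz' rule writes each function in the sum as a combination of the $q^k\partial_{y_2}^k\beta_t$. As $\omega\ge\vartheta$ on $\Omega_2$, the coefficients have $C^{\lceil s\rceil}$ norm at most $C\vartheta^{-2\lceil s\rceil}$. Lemma 2.3(d) gives

$$\|f-Q_2f\|_{-s}\le C\vartheta^{-2s-2}\eta^{d'+1}.$$

Next, split $f=f_1+f_2$ by a smooth cutoff in $y_1/\vartheta$, so that $f_1$ is supported in $y_1\le2\vartheta$ and $f_2$ in $y_1\ge\vartheta$. By Lemma 2.3(b),

$$\|Q_2f_2-Q_1Q_2f_2\|_\infty\le C\vartheta^{-2s}\eta^{d'+1},$$

and the spline $Q_1Q_2f_2$ is orthogonal to $u$.

To treat $f_1$, let $v_i$ be an orthonormal basis for the span of the B-splines in $y_2$ supported in $\{c_1\omega\ge32\vartheta\}$. This span contains $Q_2f_1(y_1,\cdot)$ for every $y_1$. Each function $u_i(y_1)=\int uv_i\,dy_2$ is orthogonal to all B-splines in $y_1$ supported in $[0,3\vartheta]$. It therefore has a zero in the support of each. Lemma 3.1 on the line and Bessel's inequality give

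$$\sum_i\int_0^{2\vartheta}h_t^{-2s}u_i^2\,dy_1\le C\sum_i\|u_i\|_{H^s(\mathbf R)}^2\le C.$$

Hence $|\langle Q_2f_1,u\rangle|\le C\|h_t^sf_1\|_0\le C\sqrt t$, by Lemma 2.3(c).

*The remaining bias.* Subtract from $\beta_t$ the functions $f$ of all sides. The remainder vanishes on every $\Omega_3$, so $\varrho\le C(\vartheta+\ell)$ on its support. No cell within distance $c(\vartheta+\ell)$ of that support was merged. Split the remainder smoothly into a part supported where $\varrho\le C\vartheta$ and dyadic parts supported where $\ell\asymp\varrho\asymp\lambda$, with $\lambda\ge\vartheta$.

The first part contributes at most $C\sqrt t$. This follows from (10) for the intact leaves, Lemma 3.1 and Lemma 2.3(c).

A dyadic part has $k$th derivatives bounded by $C_k\vartheta^{-2s}\lambda^{-k}$. Apply to it the projector $Q$ of a uniform refinement of $\triangle_0$, with size comparable to $\eta\lambda$ and coarser than the nearby cells. By locality the result belongs to $S_d^r(\triangle)$. By (2) the $L_2$ error is at most $C\lambda\vartheta^{-2s}\eta^{d'+1}$. Summing over $\lambda$ completes the proof. ■

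We now turn to the empirical estimate

$$\widehat S=\arg\min_{S\in S^r_d(\triangle)}\sum_{i=1}^n(Y_i-\langle S,X_i\rangle)^2.$$

In an $H^{-s}$-orthonormal spline basis, the design matrix has independent standard normal entries. It is independent of the residuals $Y_i-\langle S_\alpha,X_i\rangle$. For $m\le n-2$, the mean of the inverse Wishart distribution gives

$$\mathcal R(\widehat S)=b(\triangle)+\big(\sigma^2+\|g-S_\alpha\|_{-s}^2\big)\frac m{n-m-1}.\tag{11}$$

For larger $m$, the risk is infinite or the estimator is not unique.

**Theorem 3.3** *Assume (1) and (A). Every triangulation with $m\le n-2$ satisfies*

$$\mathcal R(\widehat S)\ge c\sqrt{\theta_\triangle/n}.$$

*Conversely, let $\kappa=(2d'-1)/(2d'+24s+29)$. There is $\theta_0>0$ such that, for all large $n$ and all $\theta\in[n^{-\kappa},\theta_0]$, some triangulation with $\theta_\triangle\ge\theta$ satisfies*

$$\mathcal R(\widehat S)\le C\sqrt{\theta/n}.$$

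**Proof.** Theorem 3.1 and (11) give $\mathcal R(\widehat S)\ge c\theta_\triangle/m+\sigma^2m/n$, and the lower bound follows.

For the converse, apply Theorem 3.2 with $t=\sqrt{\theta/n}$ and $\vartheta\asymp\theta$, chosen so that $\theta_\triangle\ge\theta$. Since $2-2\gamma<1$ and $\theta n\ge n^{1-\kappa}$, we have $m\le C\sqrt{\theta n}$. Since $\gamma<2/3$, we have $\eta\le C(\theta n)^{-1/6}$. The condition $\theta\ge n^{-\kappa}$ is equivalent to

$$\theta^{-2s-2}(\theta n)^{-(d'+1)/6}\le(\theta/n)^{1/4}.$$

Thus $b(\triangle)\le Ct$, and (11) gives the result. ■

We have not optimized $\kappa$. It is positive for every admissible degree, including that of the space $S^1_5$ used in [10].

## 4 Approximation across a Frontier with Penalty

The penalized estimator of [10] is

$$\widehat S_\rho=\arg\min_{S\in S_d^r(\triangle)}\frac1n\sum_{i=1}^n(Y_i-\langle S,X_i\rangle)^2+\rho\,\mathcal E_r(S),\qquad\mathcal E_r(S)=\|S\|^2_{H^r(\mathcal D)},$$

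with $\rho>0$. Here $m$ may greatly exceed $n$, so Theorem 3.1 alone does not give a rate. In this section we assume $\theta_\triangle\ge\theta$ and $d\ge3r+2+\lceil s\rceil$, and constants may depend on $\theta$.

Let $e_1,\dots,e_m$ be a spline basis that is orthonormal in $H^{-s}$ and orthogonal for $\mathcal E_r$, ordered so that $\mu_j=\mathcal E_r(e_j)$ is nondecreasing. Put $\mathcal V_k=\operatorname{span}\{e_1,\dots,e_k\}$. Our first lemma is a random-design version of the comparison between ridge and principal component regression in [6].

**Lemma 4.1** *For some $0\le k\le m$,*

$$\mathcal R(\widehat S_\rho)\ge\frac18\operatorname{dist}_{-s}(\alpha,\mathcal V_k)^2+\frac{\sigma^2k}{64n}.$$

**Proof.** Write $S_\alpha=\sum c_je_j$. Let $\mathbf x_j\in\mathbf R^n$ be the design columns, and put

$$M_j=\Big(\mathrm{id}+\sum_{i\ne j}\frac{\mathbf x_i\mathbf x_i^T}{n\rho\mu_i}\Big)^{-1},\qquad q_j=\frac{\mathbf x_j^TM_j\mathbf x_j}{\mathbf x_j^TM_j\mathbf x_j+n\rho\mu_j}.$$

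Eliminating the other coefficients gives

$$\hat c_j-c_j=-(1-q_j)c_j+q_j\frac{\mathbf x_j^TM_j(\mathbf Y-c_j\mathbf x_j)}{\mathbf x_j^TM_j\mathbf x_j}.$$

Change the sign of $\mathbf x_j$, keeping the other columns and the residuals fixed. This preserves the joint law, fixes the first term and reverses the second. So the cross term disappears from the mean square. The residual variance is at least $\sigma^2$, and the Cauchy–Schwarz inequality yields

$$E(\hat c_j-c_j)^2\ge c_j^2E(1-q_j)^2+\sigma^2E\big(q_j^2/|\mathbf x_j|^2\big).$$

For $i<j$, exchanging $\mathbf x_i$ and $\mathbf x_j$ turns $M_j$ into a matrix at most $M_i$, and hence turns $q_j$ into a number at most $q_i$. Thus $P(q_j\ge1/2)$ is nonincreasing in $j$. Let $k$ count the indices for which it is at least $1/2$.

For $j>k$, the first term is at least $c_j^2/8$. For $j\le k$, the event $\{q_j\ge1/2,\ |\mathbf x_j|^2\le4n\}$ has probability at least $1/4$, so the second term is at least $\sigma^2/(64n)$. Sum over $j$ and add $b(\triangle)$. ■

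We also need a projector that is stable in two norms on arbitrarily graded meshes. Projectors of this type for Lagrange elements appear in [7].

**Lemma 4.2** *There is a projector $R$ from $L_2(\mathcal D)$ onto $S_d^r(\triangle)$ with $\|Rv\|_{-s}\le C\|v\|_{-s}$ and $\|Rv\|_{H^r(\mathcal D)}\le C\|v\|_{H^r(\mathcal D)}$.*

**Proof.** Put $k=\lceil s\rceil$. Let $\pi_T$ be the orthogonal projection onto polynomials of degree less than $k$, for the barycentric weight $(b_1b_2b_3)^{r+1}$ on $T$. The star of $T$ contains all points of $\mathcal D$ within $c|T|$ of $T$. So there is a partition of unity $\chi_T$ subordinate to the stars, with $|D^j\chi_T|\le C_j|T|^{-j}$.

The operator $\Pi u=\sum\chi_T\pi_Tu$ is local, bounded on $L_2$, and reproduces those polynomials. Therefore

$$\|h_\triangle^{-k}(u-\Pi u)\|_{L_2(\mathcal D)}+\|\Pi u\|_{H^k(\mathcal D)}\le C\|u\|_{H^k(\mathcal D)}.$$

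Its $L_2$ adjoint $\Pi^*$ takes values in $S_d^r(\triangle)$, by the assumption on $d$. Hence $R=Q+\Pi^*(\mathrm{id}-Q)$ is a projector onto that space. It is bounded on $H^r(\mathcal D)$ by (2) and Markov's inequality.

Its adjoint is $R^*=\Pi+Q^*(\mathrm{id}-\Pi)$. Since $\|Q^*v\|_{H^k(\mathcal D)}\le C\|h_\triangle^{-k}v\|_{L_2(\mathcal D)}$, the operator $R^*$ is bounded on $H^k(\mathcal D)$ as well as on $L_2(\mathcal D)$. Interpolation gives boundedness on $H^s(\mathcal D)$, and duality finishes the proof. ■

**Lemma 4.3** *Under (A), $\operatorname{dist}_{-s}(\alpha,\mathcal V_k)^2\ge c/(k+1)$ for $0\le k\le m$.*

**Proof.** Put $t=c_2/(k+1)$, with $c_2$ small. Divide $I$ into $2(k+1)$ equal parts, with midpoints $p_i$. If $k+1$ of these points lie in boundary edges longer than $t$, then (9) gives $b(\triangle)\ge c(k+1)t^2$, and we are done. We are also done if $b(\triangle)>t$. So assume that $b(\triangle)\le t$, and retain $k+1$ points $p_i$ that lie in triangles of diameter at most $Ct$.

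For $\lambda\ge t$, any triangle meeting $B(p_i,\lambda)$ has diameter at most $C\lambda$. Otherwise $p_i$ would lie in its star, contradicting the comparability of neighboring triangles.

Let $\chi_i$ be a cutoff equal to 1 on $B(p_i,Mt)$ and supported in $B(p_i,2Mt)$. For a large constant $M$, locality shows that $Q\chi_i=1$ on $\mathcal D\cap B(p_i,t)$ and that $Q\chi_i$ is supported in $B(p_i,CMt)$. These supports are disjoint if $c_2$ is small. For $v=\sum a_iQ\chi_i$ we then have

$$\mathcal E_r(v)\le Ct^{2-2r}\sum a_i^2,\qquad\|v\|_{-s}^2\ge ct^{2+2s}\sum a_i^2.$$

The first bound comes from (2). The second follows by testing against bumps inside the half-discs, for which (6) also holds. By the min-max principle, $\mu_{k+1}\le Ct^{-2(s+r)}$.

Put $S^*=R\beta_t$. Lemmas 2.3(a) and 4.2 give

$$\|S_\alpha-S^*\|_{-s}=\|R(S_\alpha-\beta_t)\|_{-s}\le C\sqrt t,\qquad\mathcal E_r(S^*)^{1/2}\le Ct^{1/2-s-r}.$$

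Let $P$ be the $H^{-s}$-orthogonal projection onto $\mathcal V_k$. On splines it does not increase $\mathcal E_r$. Writing $P\alpha=PS^*+P(S_\alpha-S^*)$, we obtain $\mathcal E_r(P\alpha)^{1/2}\le Ct^{1/2-s-r}$.

Finally, take $u$ from (7) with $\lfloor|I|/(2\tau)\rfloor$ discs of radius $\tau=c_3t$. Then $\langle\alpha,u\rangle\ge c\tau$, $\|u\|_s\le C\sqrt\tau$ and $\|u\|_0\le C\tau^{s+1/2}$. Since $u$ annihilates polynomials of degree at most $d$ on each half-disc,

$$|\langle P\alpha,u\rangle|\le C\tau^r\mathcal E_r(P\alpha)^{1/2}\|u\|_0\le Cc_3^{s+r-1/2}\tau.$$

For small $c_3$, it follows that $\|\alpha-P\alpha\|_{-s}\ge c\sqrt\tau$. ■

Combining Lemmas 4.1 and 4.3 and minimizing over $k$, we arrive at the following bound.

**Theorem 4.1** *Assume (1), (A) and $d\ge3r+2+\lceil s\rceil$. For every $\theta>0$ there is $c_\theta>0$ such that*

$$\mathcal R(\widehat S_\rho)\ge c_\theta\,n^{-1/2}$$

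*for all $n$, all $\rho>0$ and all triangulations with $\theta_\triangle\ge\theta$.*

## 5 Approximation across a Frontier based on Discrete Observations

Suppose now that the new surface is recorded only on a set $Z\subset\mathcal D$ of $N\ge1$ stations. Put

$$e(Z)=\sup\{\langle\alpha,u\rangle^2:\ \|u\|_s\le1,\ u|_Z=0\}.$$

This is the squared distance from $\alpha$ to the span of the point masses on $Z$. By Gaussianity, it is the excess risk of $E[Y\mid X|_Z]$. It therefore bounds from below the excess risk of every forecast based on these stations, for any training sample size. This includes the forecasts in Section 5 of [10], which first fit a spline to the station values.

Assume (A). For small $t$, there are $k=\lfloor|I|/(2t)\rfloor$ disjoint discs of radius $t$ centered on $I$. If at most $k/2$ stations lie within distance $t$ of $I$, then at least half of the discs contain no station. Applying (7) to the empty discs gives $e(Z)\ge ckt^2\ge ct$. We can always take $t$ to be a small multiple of $1/N$. The same implication shows that a small value of $e(Z)$ forces many stations close to $I$.

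Conversely, place one station in each leaf of Section 3, formed for $h=h_t$. This uses at most $C\int_{\mathcal D} h_t^{-2}\le C/t$ stations. If $u$ vanishes at all of them, Lemmas 2.3 and 3.1 give

$$|\langle\alpha,u\rangle|\le\|\alpha-\beta_t\|_{-s}\|u\|_s+\|h_t^s\beta_t\|_0\|h_t^{-s}u\|_{L_2(\mathcal D)}\le C\sqrt t\,\|u\|_s.$$

These two arguments establish our result for stations.

**Theorem 5.1** *Assume (1) and (A). Then $\inf_{\#Z\le N}e(Z)\asymp1/N$. Moreover, for small $\delta$, every network with $e(Z)\le\delta$ has at least $c/\delta$ stations within distance $C\delta$ of the frontier.*

Every rate-optimal sequence of networks must therefore keep a fixed fraction of its stations within $O(1/N)$ of the frontier.

## 6 Application to Concentration Forecasting

Consider daily surfaces that evolve by advection, diffusion and decay, as in the models of [20]:

$$X_{j+1}=G*X_j+\varepsilon_{j+1},\qquad G(x)=\frac{e^{-\mu}}{4\pi\nu}\exp\Big(-\frac{|x-v|^2}{4\nu}\Big).$$

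Here $v\in\mathbf R^2$ is the wind and $\mu,\nu>0$. Let the innovations be independent centered stationary Gaussian fields with spectral density $(1-|\hat G|^2)(1+|\xi|^2)^{-s}$. The Matérn law is then invariant. The next day's value $Y=X_{j+1}(z)$ at a site $z$ follows (1), with $g=G(z-\cdot)$. As in [10], we take the training pairs to be independent.

Fix a point $p$ on an open side. By Lemma 2.4, there is a nonzero $k_p\in H^{s-5/4}$ with

$$a(p)=\langle k_p,g\rangle=(k_p*G)(z).$$

The transform $\hat G$ has Gaussian decay and no zeros. So this function of $z$ is real analytic and not identically zero, and its zero set is closed and has measure zero.

**Theorem 6.1** *In this model, for every Lipschitz polygon, every $s>1$ and all $v,\mu,\nu$ as above, condition (A) holds at all sites outside a closed set of measure zero. Theorems 3.1, 3.3, 4.1 and 5.1 apply at those sites, under their stated restrictions on degree and angle.*

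These conclusions are asymptotic. The lower-bound constants depend on $a$, and may be very small when little air reaches the site from abroad within the forecast horizon. We have not determined whether exceptional sites exist, or how the best constant in Theorem 4.1 depends on $\theta$.
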